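\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\indent {\bf Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Coalescing Random Walks Are Message-Optimal up to a Logarithm\\
among Permit Policies on Every Connected Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In token based aggregation each node of an $n$-node network starts with a token. A node that is permitted to transmit sends its token to a random neighbor, and tokens that meet are fused. We study the expected number of messages sent until one token is left, and we relate it to Kemeny's constant $K$ of the random walk. No rule for granting permits, even a centralized and adaptive one, uses fewer than $K$ messages on average. On every connected undirected graph, the coalescing random walk algorithm (CRW), in which token holders transmit according to independent unit rate Poisson clocks, uses $O(K\log n)$ messages. CRW is therefore within a factor $O(\log n)$ of the best permit policy, and this factor is attained on a tree of depth two. It follows that CRW has polylogarithmic per-node message complexity on a family of such graphs if and only if $K/n$ is polylogarithmic. For strongly connected directed networks the lower bound remains valid. There it is met within $O(\log n)$ by releasing the tokens in a suitable fixed order, but not in general by CRW.
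\end{abstract}

\section{Introduction}

Radio transmission accounts for much of the energy spent by a sensor network. An algorithm that computes a sum, an average or a maximum of the sensor readings is therefore judged largely by the number of messages it sends. Algorithms that address each message to a random neighbor are attractive because they need no routing tables, but they can be wasteful. For gossip averaging the waste is well understood: on any graph the cost is governed by a single eigenvalue~\cite{boyd}.

Saligrama and Alanyali~\cite{SA} proposed to reduce this waste by regulating which nodes may transmit. For their coalescing random walk algorithm they obtained a bound of $O(\log^2n)$ messages per node on graphs that resemble the two-dimensional mesh around every node and at every scale. For an arbitrary graph their bound is $O(\sigma\log n)$ messages \emph{per node}, where $\sigma$ is the largest mean hitting time, and they point out that it is far from tight. Two questions remain. On exactly which networks is token based computation cheap? And how much could be saved by regulating the transmissions more cleverly? This paper answers the first question up to a logarithmic factor and finds the worst-case order of the savings in the second.

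\subsection{Token-Based Algorithms}

Every node begins with a token that carries its reading. A transmitting node hands its token to a random neighbor. If the neighbor already has a token then the two are fused, and the computation ends when one token holds all the data. The designer is free to choose \emph{which} token holder transmits next. We call a rule for making this choice a \emph{permit policy}.

The two basic algorithms of~\cite{SA} are permit policies. Under SRW a single token keeps moving and collects the others, so its cost is the cover time. Under CRW all token holders transmit independently at unit rate. A general policy may know the graph and watch all the tokens. It may, for instance, park some tokens at well connected nodes and halt others when they drift the wrong way. It may not choose the recipient of a message. Schemes that route along a spanning tree, or that steer tokens using memory at the nodes~\cite{TCM}, lie outside the model.

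\subsection{Message Complexities}

Let $K$ be Kemeny's constant, the mean time taken by the random walk to reach a target drawn from its stationary distribution. Let $M^*$ be the least expected number of messages over all permit policies, and let $M_C$ be the expected number under CRW. Our main result (Theorems~\ref{thm.lower} and~\ref{thm.main}) is that, for a universal constant $C$ and every connected undirected graph with $n\ge2$ nodes,
\begin{equation}\label{eq.main}
K~\le~M^*~\le~M_C~\le~C\,K\log n .
\end{equation}
No assumption is made on degrees, volume growth, isoperimetry or mixing. Thus an algorithm that uses no coordination and no knowledge of the graph is within $O(\log n)$ of the best centralized policy.

Table~\ref{table} shows that the logarithm is necessary. Each of the ratios $M^*/K$ and $M_C/M^*$ can be of order $\log n$. In particular $K$ and $n$ alone cannot determine $M^*$ up to a constant factor, and we do not claim the exact order of $M^*$ or $M_C$ on each individual graph.

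\begin{table}[t]\centering
\begin{tabular}{l|c|c|c}
& $K$ & Best policy & CRW\\ \hline
Clique & $\Theta(n)$ & $\Theta(n\log n)$ & $\Theta(n\log n)$\\
Two-tier tree & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n\log n)$\\
2D mesh with a tail & $O(n\log n)$ & $O(n\log^2n)$ & $O(n\log^2n)$\\
Directed ring & $\Theta(n)$ & $\Theta(n)$ & $\Omega(n^2)$
\end{tabular}
\caption{Expected total number of messages (Sections~\ref{sec.examples} and~\ref{sec.resist}). On the mesh with a tail the worst-case hitting and cover times are $\Omega(n^{3/2})$.}\label{table}
\end{table}

\medskip\noindent
{\bf Earlier Work:} Most of the literature on coalescing walks concerns time rather than messages; see Cox~\cite{cox} for tori and~\cite{CEOR,KMS,OP} for general graphs. Oliveira~\cite{oliveira} proved that the mean time until $k$ walks remain is $O(\sigma/k+t_{\rm mix})$, where $t_{\rm mix}$ is the mixing time. Summing over $k$ gives $M_C=O(\sigma\log n+nt_{\rm mix})$. Our upper bound removes the second term and replaces $\sigma$ by $K$, which is never larger and can be polynomially smaller. Hermon, Li, Yao and Zhang~\cite{HLYZ} bound the density of the walks for symmetric jump rates, and their upper and lower bounds match on transitive graphs. Tokens moved by a scheduler appear in the protocol of Israeli and Jalfon~\cite{IJ}. Coppersmith, Tetali and Winkler~\cite{CTW} analyzed two such tokens by means of a potential built from hitting times, and our lower bound is in the same spirit.

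The main difficulty is that $K$ is an average over the stationary distribution. The tokens do not start from that distribution and may linger in regions to which it gives little weight. Our starting point is a correlation inequality of the type used by Arratia~\cite{arratia} and van den Berg and Kesten~\cite{BK}. It forces tokens to merge in any region where the mean hitting times are comparable. We then control the movement of tokens between such regions through the Dirichlet energy of a smoothed profile of hitting times.

\medskip\noindent
{\bf Paper Organization:} Section~\ref{sec.problem} defines the model. Section~\ref{sec.policies} bounds the cost of the best policy on arbitrary networks, directed or not. Section~\ref{sec.examples} treats the topologies that show the bounds to be tight. Section~\ref{sec.general} bounds the cost of CRW and characterizes the graphs on which it is polylogarithmic per node. The two estimates used there are proved in the Appendix.

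\section{Problem Formulation}\label{sec.problem}

Let $V$ be a set of $n\ge2$ nodes and let $P$ be an irreducible stochastic matrix on $V$. A message sent by $x$ goes to $y$ with probability $P(x,y)$. The stationary distribution of $P$ is $\pi$, and its smallest entry is $\pi_{\min}$. By a \emph{graph} we mean a connected undirected simple graph $G=(V,E)$ with degrees $d_x$ and with $P(x,y)=1/d_x$ for adjacent $x,y$. In that case $P$ is reversible and $\pi_{\min}\ge n^{-2}$.

\begin{definition}
Initially every node holds a token. At each step a \emph{permit policy} selects a node $x$ from the current set $S$ of token holders, using the past history and private randomness. A recipient $Y$ is then drawn afresh from $P(x,\cdot)$, and $S$ is replaced by $(S\setminus\{x\})\cup\{Y\}$. The \emph{message complexity} of the policy is $\E[\eta]$, where $\eta$ is the number of steps until $|S|=1$. Its infimum over all policies is $M^*$.
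\end{definition}

The cost of distributing the final value is not included. On a graph this can be done by flooding with $O(|E|)$ further messages.

For CRW, place \emph{arrows} $x\to y$ at the times of independent Poisson processes of rates $P(x,y)$. A token at $x$ follows every arrow that leaves $x$. Each token is then a unit rate continuous time walk, whose transition probabilities we denote by $p_t(x,y)$. As a policy, CRW selects a uniformly random token holder. Let $\xi_t$ be the set of token holders at time $t$, and let $N(t)=\E|\xi_t|$ when $\xi_0=V$. Messages are sent at rate $|\xi_t|$, so $M_C=\int_0^\infty\E[\,|\xi_t|\one\{|\xi_t|\ge2\}]\,dt$ (see~\cite{SA}). Consequently
\begin{equation}\label{eq.area}
\int_0^\infty(N(t)-1)\,dt~\le~M_C~\le~2\int_0^\infty(N(t)-1)\,dt .
\end{equation}

Let $H(x,y)$ be the mean time to reach $y$ from $x$, with $H(x,x)=0$. It is the same in discrete and in continuous time. Define $H(x,B)$ likewise for a set $B$, and put $h(y)=\sum_x\pi(x)H(x,y)$. By the random target lemma~\cite[Chapter 2]{AF},
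\begin{equation}\label{eq.K}
K=\sum_y\pi(y)H(x,y)=\sum_y\pi(y)h(y)\qquad\mbox{for every }x\in V.
\end{equation}
Write $L=I-P$. For a graph, let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $L$ and let $R_{xy}$ denote effective resistance. The eigentime and commute time identities~\cite{AF,chandra} give
\begin{equation}\label{eq.spectral}
K=\sum_{i=1}^{n-1}\frac1{\lambda_i}=|E|\sum_{x,y}\pi(x)\pi(y)R_{xy}.
\end{equation}
Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change from line to line.

\section{Arbitrary Permit Policies}\label{sec.policies}

In this section $P$ need not be reversible.

\subsection{A Lower Bound}

\begin{theorem}\label{thm.lower}
For every irreducible $P$, every permit policy has $\E[\eta]\ge K$.
\end{theorem}
\begin{proof}
For nonempty $S\subseteq V$ let
\[
\Phi(S)=\sum_y\pi(y)\min_{z\in S}H(z,y).
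\]
Then $\Phi(V)=0$, and $\Phi(S)=K$ when $|S|=1$ by~(\ref{eq.K}). Suppose that $x\in S$ transmits to $Y$. For $y\ne x$ we have $\E H(Y,y)=H(x,y)-1$. The minimum is concave and increasing in each argument, so the term indexed by $y$ does not increase in expectation. The term indexed by $x$ is zero before the step. Afterwards its mean is at most $\pi(x)\E H(Y,x)=1-\pi(x)$, because the mean return time to $x$ is $1/\pi(x)$.

Hence each step raises $\Phi$ by at most $1$ in conditional expectation. If $S_i$ is the set of holders after $i$ steps, then $\E\Phi(S_{\min(\eta,i)})\le\E[\eta]$. When $\E[\eta]$ is finite, the left side tends to $K$ as $i\to\infty$.
\end{proof}

\subsection{Sequential Policies}

An ordering $x_1,\dots,x_n$ of the nodes defines a \emph{sequential policy}. For $i=n,n-1,\dots,2$ in turn, the token at $x_i$ is released and moves until it lands on another token. The message complexity is
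\begin{equation}\label{eq.seq}
\sum_{i=2}^nH(x_i,\{x_1,\dots,x_{i-1}\}).
\end{equation}
We construct a good ordering from the roots of random spanning forests. The first assertion of the next lemma is due to Avena and Gaudilli\`ere~\cite{AG}. The second is a renewal estimate of the kind proved by Lorden~\cite{lorden}.

\begin{lemma}\label{lem.forest}
For each $q>0$ there is a random nonempty set $B\subseteq V$ such that $\E H(x,B)\le1/q$ for every $x$, and $\E|B|\le1+2qK$.
\end{lemma}
\begin{proof}
Let $Z(A)$ be the determinant of $L$ with the rows and columns in $A$ deleted, so that $Z(\emptyset)=0$ and $Z(V)=1$. Give a spanning forest, directed towards its roots, the weight $\prod P(z,w)$, the product being over its edges. We use two consequences of the all minors matrix tree theorem~\cite{chaiken}. First, $Z(A)$ is the total weight of the forests with root set $A$. Second, for $A\ne\emptyset$ and $y\notin A$, the product of $Z(A)$ and the mean number of visits to $y$ before hitting $A$, starting from $x$, is the total weight of the forests with root set $A\cup\{y\}$ in which $y$ is the root of $x$.

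Put $a_k=\sum_{|A|=k}Z(A)$. Summing the second identity over $A$ and $y$ counts each forest with $k+1$ roots once, so $\sum_{|A|=k}Z(A)H(x,A)=a_{k+1}$. Let $\Prob(B=A)$ be proportional to $q^{|A|}Z(A)$. Then
\[
\E H(x,B)=\frac{\sum_{k\ge1}q^ka_{k+1}}{\sum_{k\ge1}q^ka_k}\le\frac1q .
\]

The normalizing constant is $\det(qI+L)$, so $\E|B|=q\,{\rm tr}\,(qI+L)^{-1}$. Let $T$ be the return time to $y$ in discrete time. It satisfies $\E T=1/\pi(y)$ and $\E T^2/\E T=1+2h(y)$~\cite[Chapter 2]{AF}. By the inequalities of Bernoulli and Cauchy--Schwarz,
\[
1-\E(1+q)^{-T}\ge\E\frac{qT}{1+qT}\ge\frac{q\,\E T}{1+q\,\E T^2/\E T}.
\]
Therefore
\[
q(qI+L)^{-1}(y,y)=\frac{q/(1+q)}{1-\E(1+q)^{-T}}\le\pi(y)(1+2qh(y)).
\]
Summing over $y$ completes the proof.
\end{proof}

\begin{theorem}\label{thm.seq}
For every irreducible $P$, some sequential policy has message complexity at most $(4\lceil\log_2n\rceil+7)K$.
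\end{theorem}
\begin{proof}
Let $m=\lceil\log_2n\rceil$ and $B_0=V$. For $1\le j\le m$ take $B_j$ from Lemma~\ref{lem.forest} with $q=n2^{-j}/K$. Let $B_{m+1}$ consist of one node drawn from $\pi$, and let all these sets be independent. In phase $j=0,\dots,m$ release, one at a time, the tokens at those nodes of $B_j$ that lie in no later set. All of $B_{j+1}$ is occupied during this phase, so the phase contributes at most $\sum_{x\in B_j}H(x,B_{j+1})$ to~(\ref{eq.seq}). By independence the mean of~(\ref{eq.seq}) is at most
\[
\sum_{j=0}^{m-1}(1+2n2^{-j})\frac{2^{j+1}K}{n}+3K\le(4m+7)K .
\]
Some realization of the sets does at least as well as the mean.
\end{proof}

\section{Special Topologies}\label{sec.examples}

\paragraph{Completely connected graph:} With $k+1$ tokens present, a message causes a fusion with probability $k/(n-1)$ whichever node sends it. Every policy therefore costs $(n-1)\sum_{k<n}1/k$, while $K=(n-1)^2/n$. So the logarithm in Theorem~\ref{thm.seq} is necessary.

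\paragraph{Trees:} Order the nodes by distance from a root $o$. Each released token stops at its parent, and the mean time it takes is the sum of the degrees in its subtree. Hence~(\ref{eq.seq}) equals $\sum_yd_yR_{yo}$. Averaging over $o$ with respect to $\pi$ and using~(\ref{eq.spectral}) gives $K\le M^*\le2K$ on every tree. On the star $M^*=n-1$ and $K=n-3/2$, so the constant in Theorem~\ref{thm.lower} is the best possible.

\paragraph{Two-tier tree:} Let a root be joined to $k$ cluster heads, each of which has $k$ leaves, so that $n=1+k+k^2$.

\begin{theorem}\label{thm.tight}
On the two-tier tree, $M^*\le3n$ and $M_C\ge\frac14k^2\log(1+4k)-k^2$.
\end{theorem}
\begin{proof}
The ordering by distance from the root costs $k^2+k(2k+1)\le3n$.

Call a cluster head together with its leaves a branch. By reversibility and symmetry, a walk started at a cluster head is at the root at any given time with probability at most $1/k$. Two independent walks started at different heads cannot meet before they are both at the root or both in one branch. Such a state can first be entered only while one of the walks is at the root, and then at rate at most $2/k$. The walks therefore meet by time $t$ with probability at most $4t/k^2$.

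Now consider only the $k$ tokens that start at the heads. Let $Z_i$ be the number of them that are fused with the $i$th by time $t$, including itself. By Jensen's inequality,
\[
N(t)\ge\sum_i\E[1/Z_i]\ge\frac k{1+4t/k}.
\]
Integrate over $0\le t\le k^2$ and apply~(\ref{eq.area}).
\end{proof}

\paragraph{2D mesh:} The upper bound in~(\ref{eq.main}) does not hold for every policy. Order the nodes of the square mesh by distance from a corner $o$. By reversibility, the $i$th term of~(\ref{eq.seq}) is at least $\frac14\sum_yd_y\,\Prob_y(\mbox{hit $x_i$ before }\{x_1,\dots,x_{i-1}\})$. For a walk from $y$, the first node it visits at each of the distances ${\rm dist}(y,o),\dots,2,1$ from $o$ is such a node $x_i$. This policy therefore costs at least $\frac14\sum_yd_y\,{\rm dist}(y,o)=\Omega(n^{3/2})$, whereas $K=O(n\log n)$.

\paragraph{Directed ring:} If each node always sends to its successor, then $K=(n-1)/2$ and $M^*=n-1$. Under CRW the gap between two tokens is a symmetric random walk. Starting it from $\lfloor n/2\rfloor$ shows that $M_C\ge\lfloor n^2/4\rfloor$. So the assumption of reversibility in the next section cannot be dropped.

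\section{Message Complexity of CRW for General Graphs}\label{sec.general}

From now on $P$ is reversible. Norms and inner products are those of $\ell^2(\pi)$, and
\[
\cE(g)=\langle g,Lg\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)(g(x)-g(y))^2 .
\]
Define
\[
f(x)=\sqrt{K+h(x)},\qquad J=1+\log_2\Big(1+\frac{\max_xh(x)}K\Big).
\]
By~(\ref{eq.K}) we have $\|f\|^2=2K$ and $J\le1+\log_2(1+1/\pi_{\min})$. For $t>0$ put
\[
F_t=\Big(I+\frac tJL\Big)^{-1}f,\qquad b(t)=\frac Kt+\cE(F_t).
\]
The key estimate says that a population much larger than $b(t)$ loses a fixed fraction of its tokens in time $2t$, wherever the tokens are placed.

\begin{theorem}\label{thm.contract}
Let $P$ be irreducible and reversible. For CRW started from any set $S\subseteq V$, and for $0<t\le K$,
\[
\E|\xi_{2t}|\le\frac78|S|+C\,b(t).
\]
\end{theorem}

The term $K/t$ in $b(t)$ is the order of the number of tokens that survive on a clique. The term $\cE(F_t)$ accounts for tokens that move between regions with different values of $h$. At a single time we can bound it only by a multiple of $JK/t$, but its integral over \emph{all} times is $O(JK)$. This is why the final bound contains only one logarithm. The last few tokens are handled by the following lemma.

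\begin{lemma}\label{lem.meet}
There is a universal constant $C_1$ such that, for irreducible reversible $P$, two independent walks from any two nodes meet by time $C_1K$ with probability at least $1/24$.
\end{lemma}

Both statements are proved in the Appendix. They imply the upper bound in~(\ref{eq.main}).

\begin{theorem}\label{thm.main}
For every irreducible reversible $P$,
\[
M_C\le CK(\log n+J)\le CK\log(1/\pi_{\min}).
\]
In particular $M_C\le CK\log n\le CM^*\log n$ on every graph.
\end{theorem}
\begin{proof}
By the Markov property and Theorem~\ref{thm.contract}, $N(s+2t)\le\frac78N(s)+Cb(t)$ for $s\ge0$ and $0<t\le K$. Apply this eleven times, starting at $s=22t$. Since $(7/8)^{11}<1/4$ and $N\le n$,
\[
N(44t)\le\frac14N(22t)+C\min\{n,b(t)\}.
\]
Integrating over $0<t\le K$ gives
\[
\frac1{44}\int_0^{44K}N(t)\,dt\le\frac1{88}\int_0^{22K}N(t)\,dt+C\int_0^K\min\{n,K/t\}\,dt+C\int_0^\infty\cE(F_t)\,dt .
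\]
The first term on the right is at most half of the left side. The second integral on the right equals $K(1+\log n)$. For the third, expand $f$ in eigenfunctions of $L$. Since $\int_0^\infty\lambda(1+\lambda t/J)^{-2}dt=J$ for each $\lambda>0$, that integral is at most $J\|f\|^2=2JK$. Hence
\begin{equation}\label{eq.early}
\int_0^KN(t)\,dt\le CK(\log n+J).
\end{equation}

For later times we use an argument of Cox~\cite{cox}. Single out one token. By Lemma~\ref{lem.meet}, each of the others is fused with it within time $C_1K$ with probability at least $1/24$. So $N(t+C_1K)-1\le\frac{23}{24}(N(t)-1)$. As $N$ is nonincreasing,
\[
\int_K^\infty(N(t)-1)\,dt\le24C_1K\,N(K)\le24C_1\int_0^KN(t)\,dt .
\]
The first bound follows from~(\ref{eq.area}) and~(\ref{eq.early}). The second holds because $1/\pi_{\min}\ge n$. The statement for graphs follows from $\pi_{\min}\ge n^{-2}$ and Theorem~\ref{thm.lower}.
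\end{proof}

\subsection{Resistance Characterization of Polylogarithmic Complexity}\label{sec.resist}

Let $\bar d=2|E|/n$ be the average degree and let $\bar R=\sum_{x,y}\pi(x)\pi(y)R_{xy}$ be the average resistance. By~(\ref{eq.spectral}), $K/n=\bar d\bar R/2$. The sufficient conditions of~\cite{SA} can now be replaced by a necessary and sufficient one.

\begin{corollary}
For a family of connected undirected graphs the following are equivalent.
\begin{enumerate}
\item[(a)] Some choice of permit policies uses at most ${\rm polylog}(n)$ expected messages per node.
\item[(b)] CRW uses at most ${\rm polylog}(n)$ expected messages per node.
\item[(c)] $\bar d\bar R\le{\rm polylog}(n)$.
\item[(d)] $\lambda_i\ge i/(n\,{\rm polylog}(n))$ uniformly in $1\le i<n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first three are equivalent by~(\ref{eq.main}). For (d), note that~(\ref{eq.spectral}) gives $\max_i(i/\lambda_i)\le K\le(1+\log n)\max_i(i/\lambda_i)$.
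\end{proof}

\noindent
{\bf 2D Mesh with a Tail:} Attach a path of $k$ nodes to a $k\times k$ mesh, so that $n=k^2+k$. Reaching the end of the path from the mesh takes $\Omega(n^{3/2})$ steps on average. No upper bound of the order of the worst-case hitting or cover time can therefore give fewer than $\sqrt n$ messages per node, up to a constant. However, resistances within the mesh are $O(\log n)$~\cite{chandra}, and the path has length $k$ and stationary mass $O(1/k)$. So $\bar R=O(\log n)$, and CRW still uses $O(\log^2n)$ messages per node.

\medskip\noindent
{\bf Planar Graphs:} Planar graphs of bounded degree satisfy $\lambda_i=O(i/n)$~\cite{KLPT}, and so $K=\Omega(n\log n)$. On such a network every permit policy needs $\Omega(\log n)$ expected messages per node.

\section{Appendix}

Throughout the Appendix $P$ is irreducible and reversible.

\subsection{Proof of Lemma~\ref{lem.meet}}

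Reversibility gives $p_s(z,z)\ge\pi(z)$, and $\int_0^\infty(p_s(z,z)/\pi(z)-1)\,ds=h(z)$~\cite[Chapters 2 and 3]{AF}. Therefore
\begin{equation}\label{eq.green}
\int_0^K\sum_w\frac{p_s(z,w)^2}{\pi(w)}\,ds=\int_0^K\frac{p_{2s}(z,z)}{\pi(z)}\,ds\le f(z)^2 .
\end{equation}
Let $X,Y$ be independent walks with arbitrary starting nodes. Let $W\subseteq\{f\le a\}$, and let $\mathcal I$ be a time interval of length $K$. Apply the strong Markov property at the first time in $\mathcal I$ at which the walks are together in $W$. By~(\ref{eq.green}),
\begin{equation}\label{eq.collide}
\E\int_{\mathcal I}\frac{\one\{X_s=Y_s\in W\}}{\pi(X_s)}\,ds\le a^2\,\Prob(X_s=Y_s\mbox{ for some }s\in\mathcal I).
\end{equation}

We use the following theorem of Aldous~\cite{aldous}; see also~\cite[Theorem 4.6]{AF}. Suppose that from every starting state a reversible continuous time chain has a randomized stopping time of mean at most $T$ at which its law is $\pi$. Then $p_s(x,w)\ge\pi(w)/2$ for all $x,w$ and all $s\ge C_0T$, where $C_0$ is universal. Running the walk to a target drawn from $\pi$ shows that we may take $T=K$.

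Let $W=\{h\le2K\}$, so that $\pi(W)\ge1/2$ and $f^2\le3K$ on $W$. With $\mathcal I=[C_0K,(C_0+1)K]$, the left side of~(\ref{eq.collide}) is at least $K\pi(W)/4\ge K/8$. The probability on the right is therefore at least $1/24$. \hfill$\Box$

\subsection{An Energy Inequality}

For $D\subseteq V$, \emph{CRW killed outside $D$} is the process $\zeta_s\subseteq D$ in which a token is deleted when it leaves $D$. Write $\rho_s(x)=\Prob(x\in\zeta_s)$. Write $\rho_s(x,y)$ and $\rho_s(x,y,z)$ for the probabilities that the listed nodes are all occupied, with the convention that these are zero if two arguments coincide. The mean rate of fusions at $x$ is
\[
j_s(x)=\sum_zP(z,x)\rho_s(z,x),
\]
and $\int_0^\infty\sum_xj_s(x)\,ds\le\E|\zeta_0|$. With $\cA g(x)=\sum_{z\in D}P(z,x)g(z)-g(x)$, we have
\begin{equation}\label{eq.one}
\frac d{ds}\rho_s(x)=\cA\rho_s(x)-j_s(x),\qquad x\in D.
\end{equation}

The next lemma is a form of an inequality of van den Berg and Kesten~\cite{BK}. Its two-point analogue is due to Arratia~\cite{arratia}. We include a proof by comparison of generators.

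\begin{lemma}\label{lem.bk}
If $\zeta_0$ is deterministic, then $\rho_s(z,x,y)\le\rho_s(z,x)\rho_s(y)$.
\end{lemma}
\begin{proof}
Let $A_1,A_2,A_3$ be disjoint subsets of $D$. Let $\alpha$ be the probability that $\zeta_s$ meets both $A_1$ and $A_2$, let $\beta$ be the probability that it meets $A_3$, and let $\gamma$ be the probability that it meets all three.

Given an arrow $x\to y$ with $x\in D$, put $A'=A\cup\{x\}$ if $y\in A$, and $A'=A\setminus\{x\}$ otherwise. The configuration meets $A$ after the arrow exactly when it met $A'$ before. This map preserves disjointness. Let primes also denote evaluation at $(A_1',A_2',A_3')$. Each of $\alpha,\beta,\gamma$ satisfies $\frac d{ds}g=\sum_{x,y}P(x,y)(g'-g)$. Hence $\Delta=\gamma-\alpha\beta$ satisfies
\[
\frac d{ds}\Delta=\sum_{x,y}P(x,y)(\Delta'-\Delta)+\sum_{x,y}P(x,y)(\alpha'-\alpha)(\beta'-\beta).
\]
If $A_3$ gains $x$, then $y\in A_3$, so $A_1$ and $A_2$ cannot grow. If $A_3$ loses $x$, then $x\notin A_1\cup A_2$, so they cannot shrink. Since $\alpha$ and $\beta$ are increasing in their sets, the second sum is nonpositive. The first sum is a Markov generator on disjoint triples, applied to $\Delta$. As $\Delta=0$ at time $0$, it follows that $\Delta\le0$ at all times. Now take the three sets to be singletons.
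\end{proof}

\begin{lemma}\label{lem.energy}
Consider CRW killed outside $D$, with a possibly random initial set independent of the arrows, and let $v_s=\rho_s/\pi$. If $W\subseteq\{f\le a\}$, then
\[
\int_0^K\|v_s\one_W\|^2\,ds\le3a^2\,\E|\zeta_0| .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality we may assume that $\zeta_0=S$ is deterministic. Let $\cA_2$ act on functions on $D\times D$ as the sum of $\cA$ in each variable. For $x\ne y$,
\[
\frac d{ds}\rho_s(x,y)=\cA_2\rho_s(x,y)-\sum_zP(z,x)\rho_s(z,x,y)-\sum_zP(z,y)\rho_s(z,y,x).
\]
On the diagonal $\rho_s(x,x)=0$ and $\cA_2\rho_s(x,x)=2j_s(x)$. By Lemma~\ref{lem.bk} the two sums above are at most $j_s(x)\rho_s(y)$ and $j_s(y)\rho_s(x)$. Put $c_s(x,y)=\rho_s(x)\rho_s(y)-\rho_s(x,y)$. Together with~(\ref{eq.one}), these facts give, on all of $D\times D$,
\[
\frac d{ds}c_s(x,y)\le\cA_2c_s(x,y)+2j_s(x)\one\{x=y\},\qquad c_0(x,y)=\one\{x=y\in S\}.
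\]
The operator $\cA_2$ evolves the law of two independent walks killed outside $D$, whose transition probabilities are at most those of the unkilled walks. Since $c_s(w,w)=\rho_s(w)^2$, variation of constants gives
\[
\rho_s(w)^2\le\sum_{z\in S}p_s(z,w)^2+2\int_0^s\sum_zj_{s'}(z)\,p_{s-s'}(z,w)^2\,ds' .
\]
Divide by $\pi(w)$, sum over $w\in W$, and integrate over $0\le s\le K$. By~(\ref{eq.collide}) with both walks started at $z$, we have $\int_0^K\sum_{w\in W}p_s(z,w)^2/\pi(w)\,ds\le a^2$ for every $z$. The total is therefore at most $a^2(|S|+2|S|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.contract}}

Put $k=|S|$, $\tau=t/J$, $Q=(I+\tau L)^{-1}$ and $F=F_t=Qf$. The matrix $Q$ is the transition matrix of the walk at an exponential time of mean $\tau$. It is stochastic and reversible, so $\min f\le F\le\max f$ and $\|F\|^2\le2K$.

\paragraph{Step 1: Choosing a starting time.} Let $\mu_s(x)=\Prob(x\in\xi_s)$ and $u_s=\mu_s/\pi$. At most $J$ of the sets $\{2^iK\le f^2<2^{i+1}K\}$, $i\ge0$, are nonempty, and they cover $V$. Applying Lemma~\ref{lem.energy} with $D=V$ to each of them gives
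\begin{equation}\label{eq.crude}
\int_0^t\|u_s/f\|^2\,ds\le6Jk .
\end{equation}

Next we show that a walk spends most of its time where $f\le8F$. Since $LF=(f-F)/\tau$ and $\log z\le z-1$,
\[
(P-I)\log F\le\frac{PF-F}F=\frac1\tau\Big(1-\frac fF\Big).
\]
The oscillation of $\log F$ is at most $J$. By Dynkin's formula, for every $x$,
\[
\E_x\int_0^t\frac{f(X_s)}{F(X_s)}\,ds\le t+\tau J=2t .
\]
As $\mu_s\le\sum_{x\in S}p_s(x,\cdot)$, it follows that
\begin{equation}\label{eq.bad}
\int_0^t\mu_s(\{f>8F\})\,ds\le kt/4 .
\end{equation}

By~(\ref{eq.crude}), (\ref{eq.bad}) and Markov's inequality there is a deterministic $s_0\in[0,t]$ with
\begin{equation}\label{eq.s0}
\tau\|u_{s_0}/f\|^2\le24k,\qquad\mu_{s_0}(\{f>8F\})\le k/2 .
\end{equation}
If $\E|\xi_{s_0}|\le3k/4$, the theorem holds. We may therefore assume that $\mu_{s_0}(\{f\le8F\})\ge k/4$.

\paragraph{Step 2: Dividing the tokens into groups.} For $r\in\{2^i:i\in\mathbb Z\}$ define
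\[
A_r=\{r\le F<2r,\ f\le8F\},\qquad D_r=\{F<4r\},\qquad W_r=\{f\le8r\}.
\]
The sets $A_r$ are disjoint, and the numbers $m_r=\mu_{s_0}(A_r)$ satisfy $k/4\le\sum_rm_r\le k$. From now on we consider only those $r$ for which $A_r$ is nonempty.

Let $\zeta^r$ be CRW killed outside $D_r$, started from $\xi_{s_0}\cap A_r$ and driven by the arrows after time $s_0$. Time for $\zeta^r$ is counted from $s_0$. Let $\kappa_r$ be the expected number of fusions in $\zeta^r$ up to time $t$. Tokens that fuse in $\zeta^r$ also fuse in $\xi$, and the groups $\xi_{s_0}\cap A_r$ are disjoint. Hence
\begin{equation}\label{eq.groups}
\E|\xi_{2t}|\le\E|\xi_{s_0+t}|\le k-\sum_r\kappa_r .
\end{equation}

Let $v^r_s(x)=\Prob(x\in\zeta^r_s)/\pi(x)$, and let $j^r_s$ be the rate of fusions in $\zeta^r$. Let $L_r$ be the principal submatrix of $L$ on $D_r$, acting on functions that vanish outside $D_r$. It is self-adjoint, and $\langle g,L_rg\rangle=\cE(g)$ for such functions. By reversibility, (\ref{eq.one}) becomes
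\begin{equation}\label{eq.heat}
\frac d{ds}v^r_s=-L_rv^r_s-j^r_s/\pi .
\end{equation}

\paragraph{Step 3: Bounding the energy of each group.} Put $U_r=\int_0^t\|v^r_s\|^2ds$. We claim that
\begin{equation}\label{eq.U}
\sum_rU_r/r^2\le Ck .
\end{equation}
Lemma~\ref{lem.energy} controls $v^r$ only on $W_r$, so we must extend the bound to $D_r$. For $x\in D_r$ we have $Qf(x)<4r$, and hence $Q(x,W_r)\ge1/2$. Let $g$ vanish outside $D_r$. Multiply the inequality $g(x)^2\le2g(y)^2+2(g(x)-g(y))^2$ by $\pi(x)Q(x,y)$, and sum over $x\in D_r$ and $y\in W_r$. This gives
\[
\tfrac12\|g\|^2\le2\|g\one_{W_r}\|^2+4\langle g,(I-Q)g\rangle\le2\|g\one_{W_r}\|^2+4\tau\cE(g),
\]
where the last step uses $1-(1+\tau\lambda)^{-1}\le\tau\lambda$.

By~(\ref{eq.heat}), $\frac d{ds}\|v^r_s\|^2\le-2\cE(v^r_s)$, so $\int_0^t\cE(v^r_s)\,ds\le\|v^r_0\|^2/2$. Also $v^r_0=u_{s_0}\one_{A_r}$, and $f\le16r$ on $A_r$. Taking $g=v^r_s$, integrating, and applying Lemma~\ref{lem.energy} with $a=8r$, we get
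\[
U_r\le4\int_0^t\|v^r_s\one_{W_r}\|^2ds+4\tau\|v^r_0\|^2\le768\,r^2m_r+1024\,r^2\,\tau\|\one_{A_r}u_{s_0}/f\|^2 .
\]
Dividing by $r^2$, summing over $r$ and using~(\ref{eq.s0}) proves~(\ref{eq.U}).

\paragraph{Step 4: Small energy forces fusions.} Let $\theta$ be the continuous function that equals $1$ on $[1,2]$, vanishes outside $(1/2,4)$, and is linear on $[1/2,1]$ and on $[2,4]$. Put $\chi_r=\theta(F/r)$. This function equals $1$ on $A_r$ and vanishes outside $D_r$. Let $g_s=e^{-sL_r}\chi_r$. Then $0\le g_s\le1$ and $\|g_s\|\le\|\chi_r\|$, and the spectral theorem gives $\int_0^\infty\|L_rg_s\|^2ds=\cE(\chi_r)/2$.

The quantity $(1-s/t)\langle v^r_s,g_s\rangle$ equals $m_r$ at $s=0$ and vanishes at $s=t$. Differentiating it by means of~(\ref{eq.heat}) gives
\[
m_r=\int_0^t\Big(1-\frac st\Big)\sum_xj^r_s(x)g_s(x)\,ds+\int_0^t\Big\langle v^r_s,\ 2\Big(1-\frac st\Big)L_rg_s+\frac{g_s}t\Big\rangle\,ds .
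\]
The first integral is at most $\kappa_r$. Applying the Cauchy--Schwarz inequality to the second, we obtain
\begin{equation}\label{eq.m}
m_r\le\kappa_r+\sqrt{U_r\Gamma_r},\qquad\mbox{where }\Gamma_r=4\cE(\chi_r)+2\|\chi_r\|^2/t .
\end{equation}

\paragraph{Step 5: Summing over the groups.} We use the standard dyadic truncation of the Dirichlet energy, as in Maz'ya~\cite{mazya}. For almost every $z>0$ we have $\sum_r|\theta'(z/r)|\le5/2$. Hence
\[
\sum_rr\,|\chi_r(x)-\chi_r(y)|\le\tfrac52|F(x)-F(y)| ,
\]
and so $\sum_rr^2\cE(\chi_r)\le\frac{25}4\cE(F)$. Moreover $\chi_r(x)=0$ unless $r<2F(x)$, so $\sum_rr^2\chi_r^2\le\frac{16}3F^2$. Since $\|F\|^2\le2K$, these bounds give $\sum_rr^2\Gamma_r\le25\,b(t)$.

Now sum~(\ref{eq.m}) over $r$, and apply the Cauchy--Schwarz inequality together with~(\ref{eq.U}):
\[
\frac k4\le\sum_r\kappa_r+C\sqrt{k\,b(t)}\le\sum_r\kappa_r+\frac k8+C\,b(t).
\]
Substituting this in~(\ref{eq.groups}) completes the proof. \hfill$\Box$

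\end{document}
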